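\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short spectral analysis of sparsified preconditioners\\
for regularized interior point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Gondzio, Pougkakiotis, and Pearson on regularized normal equations preconditioned by dropping columns and sparsifying rows. The triangle and Cauchy--Schwarz inequalities replace the case analysis and the quadratic eigenvalue equation of the original argument. The full statement is obtained without auxiliary lemmas. We also sharpen the lower bound, and give a direct proof of the companion result for saddle point matrices.
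\end{abstract}

\section{Introduction}

Each step of a regularized interior point method for convex programming calls for the solution of a linear system with coefficient matrix
\begin{equation}\label{eq:K}
K=\begin{bmatrix}-(Q+\rho I_n)&A^\top\\ A&\delta I_m\end{bmatrix},
\end{equation}
where $A\in\mathbb{R}^{m\times n}$, $Q\in\mathbb{R}^{n\times n}$ is symmetric positive semi-definite, and $\rho,\delta>0$. Gondzio, Pougkakiotis, and Pearson \cite{GPP} precondition the associated normal equations by dropping $k_c$ columns of $A$ and sparsifying $k_r$ rows of the normal equations matrix. Their main result, \cite[Theorem 2.1]{GPP}, says that at most $2k_r+k_c$ eigenvalues of the preconditioned matrix differ from $1$, and places these in an explicit interval.

The two operations had been studied separately: column dropping by Bergamaschi et al.\ \cite[Theorem 1]{BGMPP}, and row sparsification by De Simone et al.\ \cite[Section 4]{DDGPV}. The only proof of the combined statement known to us is the one in \cite{GPP}. It divides the eigenvectors into two cases by a null space condition, and divides the first case again. In the second case it eliminates one block of the eigenvector, derives a quadratic equation for the eigenvalue, bounds the coefficients with the help of a Schur complement, and examines both roots. The case $k_c=0$ is referred to a generalization of \cite[Theorem 4.1]{DDGPV}.

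We show that these steps can be replaced by the one-line estimate \eqref{eq:upper}, which holds for every vector. The remaining ingredients are short, and we retain them in explicit form: the rank count and the lower bound come from \cite{GPP}, and the Rayleigh quotient argument for $k_r=0$ comes from \cite{BGMPP}.

The technique itself is classical. Splitting a vector into two blocks and comparing energy norms is standard for two-level preconditioners (e.g.\ see \cite{AG}). Moreover, \eqref{eq:upper} is a form of the well-known fact that the norm of a positive semi-definite block matrix is at most the sum of the norms of its diagonal blocks (see \cite[Lemma 1.1]{BLL} for a stronger result, due to Bourin and Lee). Our contribution is to observe that this estimate gives exactly the constant of \cite{GPP}, and so makes the study of the eigenvector equations unnecessary. None of the results just cited is assumed below.

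\paragraph{Notation.} The Euclidean norm is $\|\cdot\|$, and $\|v\|_S\coloneqq(v^\top Sv)^{1/2}$ is the norm induced by a symmetric positive definite matrix $S$. We write $S\preceq T$ if $T-S$ is positive semi-definite. Extreme eigenvalues are denoted by $\lambda_{\min}$ and $\lambda_{\max}$, and the largest singular value by $\sigma_{\max}$. Eigenvalues are counted with multiplicity. Blocks may be empty, and a product over an empty inner dimension is zero.

\paragraph{Structure of the article.} Section \ref{sec:NE} contains the main theorem and its complete proof, followed by two remarks on sharpness. Section \ref{sec:AS} treats the matrix \eqref{eq:K}; it is a supplement, and its proof is given in Appendix \ref{app}. Section \ref{sec:end} concludes.

\section{Regularized normal equations}\label{sec:NE}

We first recall the construction of \cite{GPP}. Fix $0\le k_c\le n$ and $0\le k_r\le m$, and order the variables and constraints so that the $k_c$ columns to be dropped and the $k_r$ rows to be sparsified come first. Let $\widehat Q$ be the block-diagonal part of $Q$, with blocks of sizes $k_c$ and $n-k_c$, either of which may further be replaced by its diagonal. Set
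\[
B\coloneqq A(\widehat Q+\rho I_n)^{-1/2}
=\begin{bmatrix}B_{11}&B_{12}\\ B_{21}&B_{22}\end{bmatrix},
\qquad B_{11}\in\mathbb{R}^{k_r\times k_c}.
\]
The origin of $B$ plays no role in this section, and it may be any real $m\times n$ matrix. The normal equations matrix and its preconditioner are
\[
M\coloneqq BB^\top+\delta I_m=\begin{bmatrix}M_{11}&M_{21}^\top\\ M_{21}&M_{22}\end{bmatrix},
\qquad
P\coloneqq\begin{bmatrix}M_{11}&0\\ 0&B_{22}B_{22}^\top+\delta I_{m-k_r}\end{bmatrix},
\]
where $M_{11}\in\mathbb{R}^{k_r\times k_r}$. Both are positive definite. In \cite{GPP}, where the reordering is written out, they are called $\mathscr{P}_r\widehat M\mathscr{P}_r^\top$ and $P_{NE}$. The bounds involve the two numbers
\[
\kappa\coloneqq\frac{\delta+\sigma_{\max}^2(B)}{\delta},
\qquad
\tau\coloneqq\frac{\lambda_{\max}(B_{21}B_{21}^\top)}{\delta+\lambda_{\min}(B_{22}B_{22}^\top)},
\]
with $\tau=0$ if $B_{21}$ is empty.

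\begin{theorem}[{\cite[Theorem 2.1]{GPP}}]\label{thm:main}
At least $\max\{m-(2k_r+k_c),0\}$ eigenvalues of $P^{-1}M$ are equal to $1$. All eigenvalues lie in $[\kappa^{-1},2+\tau]$. If $k_r=0$ they lie in $[1,1+\tau]$, and if $k_c=0$ they lie in $[\kappa^{-1},2]$.
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{eq:diff}
M-P=\begin{bmatrix}0&M_{21}^\top\\ M_{21}&B_{21}B_{21}^\top\end{bmatrix}.
\end{equation}
Each off-diagonal block has rank at most $k_r$, and the last block has rank at most $k_c$. Hence the null space of $M-P$, which is the eigenspace of $P^{-1}M$ at $1$, has dimension at least $m-(2k_r+k_c)$.

If $Mv=\lambda Pv$ with $v\neq0$, then $\lambda=\|v\|_M^2/\|v\|_P^2$. Write $v=x+y$, with $x$ supported on the first $k_r$ coordinates and $y$ on the others. The definition of $\tau$ gives $B_{21}B_{21}^\top\preceq\tau(B_{22}B_{22}^\top+\delta I_{m-k_r})$, so by \eqref{eq:diff},
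\begin{equation}\label{eq:blocks}
\|x\|_M=\|x\|_P,\qquad \|y\|_P\le\|y\|_M\le\sqrt{1+\tau}\,\|y\|_P.
\end{equation}
Since $\|v\|_P^2=\|x\|_P^2+\|y\|_P^2$, the triangle inequality and the Cauchy--Schwarz inequality in $\mathbb{R}^2$ yield
\begin{equation}\label{eq:upper}
\|v\|_M\le\|x\|_P+\sqrt{1+\tau}\,\|y\|_P\le\sqrt{2+\tau}\,\|v\|_P,
\end{equation}
while $\delta I_m\preceq M\preceq\kappa\delta I_m$ yields
\begin{equation}\label{eq:lower}
\|v\|_P^2\le\|x\|_M^2+\|y\|_M^2\le\kappa\delta\|v\|^2\le\kappa\|v\|_M^2.
\end{equation}
Thus $\kappa^{-1}\le\lambda\le2+\tau$. If $k_c=0$, then $\tau=0$. If $k_r=0$, then $v=y$, and \eqref{eq:blocks} gives $1\le\lambda\le1+\tau$.
\end{proof}

\begin{remark}\label{rem:lower}
The lower bound can be improved at no extra cost. Since $\|x-y\|=\|v\|$, we have $\|x-y\|_M^2\le\kappa\|v\|_M^2$. Using the parallelogram law in place of \eqref{eq:lower}, we obtain
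\[
2\|v\|_P^2\le2\|x\|_M^2+2\|y\|_M^2=\|v\|_M^2+\|x-y\|_M^2\le(1+\kappa)\|v\|_M^2.
\]
Therefore $\kappa^{-1}$ may be replaced in Theorem \ref{thm:main} by
\[
\frac{2}{1+\kappa}=\frac{\delta}{\delta+\frac12\sigma_{\max}^2(B)}.
\]
This constant can also be derived from Wielandt's inequality (see \cite[Section 7.4]{HJ}).
\end{remark}

\begin{remark}\label{rem:sharp}
With this change, neither endpoint nor the number of unit eigenvalues can be improved in general. For the endpoints, fix $t\ge0$, and take $k_r=k_c=1$ and
\[
B=\begin{bmatrix}a&1\\ a&1\end{bmatrix},\qquad a^2=t(1+\delta).
\]
Then $\tau=t$ for every $\delta>0$, and
\[
\lim_{\delta\to0}P^{-1}M=\begin{bmatrix}1&1\\ 1+t&1+t\end{bmatrix},
\]
which has the eigenvalue $2+\tau$. If $t=0$, then $\sigma_{\max}^2(B)=2$, and the smallest eigenvalue of $P^{-1}M$ is $\delta/(1+\delta)=2/(1+\kappa)$ for every $\delta>0$.

For the count, let $m=n\ge2k_r+k_c$, and let $e_i$ denote the coordinate vectors. Take the columns of $B$ to be $e_{2k_r+j}$ for $1\le j\le k_c$, then $e_i+e_{k_r+i}$ for $1\le i\le k_r$, and then zeros. The matrix $M-P$ exchanges each such $e_i$ with $e_{k_r+i}$ and fixes each such $e_{2k_r+j}$, so its rank is exactly $2k_r+k_c$.
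\end{remark}

\section{Regularized saddle point matrices}\label{sec:AS}

We now return to \eqref{eq:K}, keeping the ordering of Section \ref{sec:NE}. With $F\coloneqq Q+\rho I_n$ and $\widehat F\coloneqq\widehat Q+\rho I_n$, the block-diagonal preconditioner of \cite{GPP} is
\[
P_{AS}\coloneqq\begin{bmatrix}\widehat F&0\\ 0&P\end{bmatrix}.
\]
Let $\alpha_F\le\beta_F$ and $\alpha_{NE}\le\beta_{NE}$ be the extreme eigenvalues of the positive definite matrices
\[
\widetilde F\coloneqq\widehat F^{-1/2}F\widehat F^{-1/2}
\qquad\text{and}\qquad
\widetilde M\coloneqq P^{-1/2}MP^{-1/2},
\]
respectively. Theorem \ref{thm:main} bounds the second pair. The diagonal entries of $F-\widehat F$ and of $M-P$ are non-negative, so $\beta_F\ge1$ and $\beta_{NE}\ge1$.

\begin{theorem}[{\cite[Theorem 3.1]{GPP}}]\label{thm:AS}
Let $\ell\coloneqq\frac12\big(-\beta_F+\sqrt{\beta_F^2+4\alpha_{NE}}\big)$. The spectrum of $P_{AS}^{-1}K$ is contained in
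\[
\left[-\beta_F-\sqrt{\beta_{NE}},\,-\alpha_F\right]\cup\left[\ell,\,1+\sqrt{\beta_{NE}-1}\right].
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Inclusions of this type go back to \cite{RW,SW}. In \cite{GPP}, one endpoint is derived from a quadratic equation, and the other three are referred to the proof of \cite[Theorem 3]{BGMPP}. The appendix obtains all four from the quadratic form of the preconditioned matrix, by the familiar device of completing a square.

\section{Conclusions}\label{sec:end}

We have proved the main theorem of \cite{GPP} from a rank count and the two estimates \eqref{eq:upper} and \eqref{eq:lower}. One argument covers column dropping, row sparsification, and their combination. The upper bound $2+\tau$ and the number of unit eigenvalues are best possible in general, and the lower bound becomes so once $\sigma_{\max}^2(B)$ is halved.

\appendix
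\section{Proof of Theorem \ref{thm:AS}}\label{app}

Put $R\coloneqq P^{-1/2}B$ and $C\coloneqq\delta P^{-1}$. Then $RR^\top+C=\widetilde M$, and $0\preceq C\preceq I_m$ because $\delta I_m\preceq P$. The matrix $P_{AS}^{-1}K$ is similar to the symmetric matrix
\[
T\coloneqq P_{AS}^{-1/2}KP_{AS}^{-1/2}=\begin{bmatrix}-\widetilde F&R^\top\\ R&C\end{bmatrix}.
\]
Let $q\coloneqq-u^\top\widetilde Fu+2u^\top R^\top w+w^\top Cw$ be its quadratic form at a unit vector $(u,w)\in\mathbb{R}^n\times\mathbb{R}^m$. For every $t\ge1$, completing the square gives
\begin{equation}\label{eq:square}
q=u^\top(tI_n-\widetilde F)u-\frac1t\,\|tu-R^\top w\|^2+\frac1t\,w^\top\big(\widetilde M+(t-1)C\big)w.
\end{equation}

We begin with the outer endpoints. Since $\|R^\top w\|\le\sqrt{\beta_{NE}}\,\|w\|$ and $2\|u\|\|w\|\le1$, the definition of $q$ shows that $q\ge-\beta_F-\sqrt{\beta_{NE}}$. Next take $t=1+\sqrt{\beta_{NE}-1}$, for which $\beta_{NE}+t-1=t^2-t+1\le t^2$. Then \eqref{eq:square} gives
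\[
q\le t\|u\|^2+\frac{\beta_{NE}+t-1}{t}\,\|w\|^2\le t.
\]

For the inner endpoints take $t=\beta_F+\ell\ge1$, so that $t\ell=\alpha_{NE}$. On the $m$-dimensional subspace $tu=R^\top w$, identity \eqref{eq:square} gives
\[
q\ge(t-\beta_F)\|u\|^2+\frac{\alpha_{NE}}{t}\,\|w\|^2=\ell>0.
\]
On the $n$-dimensional subspace $w=0$, we have $q\le-\alpha_F<0$. By the Courant--Fischer min--max principle, $T$ has at least $m$ eigenvalues in $[\ell,\infty)$ and at least $n$ in $(-\infty,-\alpha_F]$. These account for all $m+n$ eigenvalues. \qed

\end{document}
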